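\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{mydef}[theorem]{Definition}

\begin{document}

\title{On the cost of maximum nullity:\\ real matrices can need row spread $2^{2^{\Theta(n^2)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A null vector of a matrix described by a graph can be recovered from its entries on a zero forcing set. Kenter and Lin bounded the error of this recovery using the propagation time, the maximum degree and the spread of the matrix, which is the largest ratio between two nonzero entries of a row. They suggested that attaining the maximum nullity might force the spread to exceed $1$.

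We determine how large a spread can be forced over the reals, up to a constant factor in the second exponent. For graphs on $n$ vertices the worst case is $2^{2^{\Theta(n^2)}}$. Among those of minimum rank at most $r$, where $3\le r\le n$, it is $2^{2^{\Theta(rn)}}$. The classical point and line constructions reach only $2^{2^{\Theta(n)}}$. Each of our graphs has two minimum zero forcing sets of propagation time $1$ such that, for every real matrix of maximum nullity, recovery from one of the two amplifies the worst-case error by $2^{2^{\Omega(rn)}}$, whatever method is used. Over the complex numbers we show that the worst-case spread is $2^{2^{n^{2-o(1)}}}$.
\end{abstract}

\section{Introduction}

Zero forcing is a coloring process that controls the null vectors of all matrices with a given graph. Start with a graph $G$ on $n$ vertices in which a set $S$ is blue and the rest is white. In each round, every blue vertex with exactly one white neighbor turns that neighbor blue. If no white vertex survives, then $S$ is a \emph{zero forcing set}, and the number of rounds used is its \emph{propagation time} $pt(G,S)$ \cite{prop}. The least size of a zero forcing set is $Z(G)$.

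For a field $F$, let $\mathcal{S}_F(G)$ be the set of symmetric matrices over $F$ whose nonzero off-diagonal entries lie exactly at the edges of $G$. The least rank in this set is $\mr_F(G)$, and $M_F(G)=n-\mr_F(G)$ is the \emph{maximum nullity}. We omit the subscript when $F=\R$. A null vector that vanishes on a zero forcing set vanishes everywhere, even if the matrix is not symmetric, and so $M_F(G)\le Z(G)$ \cite{aim}.

Kenter and Lin \cite{kl} regarded a zero forcing set as a set of sensors and studied the effect of inaccurate readings. Their bound involves the \emph{multiplicative row-support spread}, or simply the \emph{spread},
\[ \kappa'(\A)=\max\bigl\{|\A_{ij}/\A_{ik}| : \A_{ij}\ne0,\ \A_{ik}\neq 0\bigr\},\qquad \kappa'(\vzero)=1. \]

\begin{theorem}[Kenter and Lin \cite{kl}]\label{klthm}
Let $F$ be $\R$ or $\C$, let $G$ have maximum degree $\Delta$, and let $S$ be a zero forcing set with propagation time $\tau$. Suppose $\A\in\mathcal S_F(G)$ and $\A\vx=\vzero$. From $\A$ and readings of $\vx_S$ with errors less than $\varepsilon$, one can compute $\hat{\vx}$ with $\|\vx-\hat{\vx}\|_\infty\le[\kappa'(\A)\Delta]^\tau\varepsilon$.
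\end{theorem}

They showed that $\kappa'(\A)$ cannot be dropped from this bound by choosing a badly scaled matrix of rank one for the complete graph. That graph also has a matrix of rank one and spread $1$, so the difficulty lies in the choice of matrix. At the end of their paper they suggested that for other graphs, maximum nullity might itself force $\kappa'(\A)>1$. We study the quantitative form of this suggestion.

\begin{problem}[The spread forced by a graph]\label{problem}
For $F=\R$ or $\C$, put
\[ \kappa^*_F(G)=\inf\{\kappa'(\A):\A\in\mathcal S_F(G),\ \rank\A=\mr_F(G)\}. \]
How large can $\kappa^*_F(G)$ be for a graph on $n$ vertices?
\end{problem}

Our main result answers this over $\R$, and also gives the dependence on the rank. Let $K(n,r)$ be the maximum of $\kappa^*(G)$ over the graphs on $n$ vertices with $\mr(G)\le r$.

\begin{theorem}\label{main}
There are absolute constants $c,C,n_0>0$ such that for all $n\ge n_0$ and $3\le r\le n$,
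\[ 2^{2^{crn}}\le K(n,r)\le 2^{2^{Crn}}. \]
In particular, the maximum of $\kappa^*(G)$ over all graphs on $n$ vertices is $2^{2^{\Theta(n^2)}}$.
\end{theorem}

A large spread makes the bound of Theorem \ref{klthm} weak, but a better method of recovery might still be accurate. The following parameter limits all methods at once.

\begin{mydef}[Amplification]
For a singular matrix $\A$ with the off-diagonal pattern of $G$ and a zero forcing set $S$, let
\[ \amp(\A,S)=\max\bigl\{\|\vx\|_\infty/\|\vx_S\|_\infty:\A\vx=\vzero,\ \vx\ne\vzero\bigr\}. \]
\end{mydef}

If $\vx$ is a null vector with $\|\vx_S\|_\infty<\varepsilon$, then both $\vx$ and $-\vx$ are consistent with all readings being zero. Any estimate misses one of them by at least $\|\vx\|_\infty$. Hence no method can guarantee an error below $\amp(\A,S)\,\varepsilon$. We prove the lower bound of Theorem \ref{main} in the following stronger form.

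\begin{theorem}\label{graphs}
There are absolute constants $c,n_0>0$ such that for all $n\ge n_0$ and $3\le r\le n$, there is a connected graph $G$ on $n$ vertices with $\mr(G)\le r$ and the following properties.
\begin{enumerate}
\item $M(G)=Z(G)$, and a positive semidefinite integer matrix attains this nullity.
\item $G$ has minimum zero forcing sets $S_1,S_2$ with $pt(G,S_1)=pt(G,S_2)=1$.
\item Every real matrix $\A$ of nullity $M(G)$ with the off-diagonal pattern of $G$, symmetric or not, satisfies
\[ \kappa'(\A)\ge 2^{2^{crn}}\qquad\text{and}\qquad \max_{i=1,2}\amp(\A,S_i)\ge 2^{2^{crn}}. \]
\end{enumerate}
\end{theorem}

In combinatorial terms these graphs are as favorable as possible: the zero forcing bound is exact, and forcing ends after one round. Nevertheless, whenever the null space is large enough to require all $Z(G)$ sensors, one of the two placements is extremely unstable.

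The closest earlier work concerns point and line configurations. Goodman, Pollack and Sturmfels \cite{gps} encoded repeated squaring by von Staudt's constructions and showed that a planar order type on $n$ points can require coordinates of size $2^{2^{\Theta(n)}}$. McDiarmid and M\"uller \cite{mm} obtained the same order for disk and segment graphs, and Kang and M\"uller \cite{km} showed that dot product representations in fixed dimension can need exponentially many bits. Configurations were used in \cite{bfhrs,kb} to show that minimum rank depends on the field. Grace, Hall, Jensen and Lawrence proved that deciding $\mr(G)\le 3$ is complete for the existential theory of the reals (see \cite[entry A20]{comp}). The case $r=3$ of Theorem \ref{main} is an adaptation of this classical method, and the upper bound is a direct application of a theorem of Basu and Roy \cite{br}. The new part is the lower bound for growing $r$. We know of no earlier lower bound for $\kappa^*$ whose second exponent is superlinear in $n$, and the upper bound shows that no construction of bounded rank can give one.

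The classical method spends new vertices on every multiplication, whereas we need $\Omega(n^2)$ consecutive squarings from $n$ vertices. Von Staudt's constructions also work with $N\times N$ matrices in place of numbers, as in the work of K\"uhne, Pendavingh and Yashfe \cite{kpy}. When $N$ is proportional to $n$, however, we can afford only a bounded number of matrix equations. We therefore store the whole chain of squares in one unknown matrix $X$, and require $X$ to be close to its own entrywise square, shifted by one position. To obtain an approximate entrywise square from matrix products we use the quadratic weights from Strassen's degeneration of matrix multiplication to independent scalar products \cite{strassen}. The main task is to impose these weights, and the required accuracy, with zero patterns and a bounded number of equations.

Section \ref{systems} carries this out, and Section \ref{tographs} turns the equations into a graph. Theorems \ref{main} and \ref{graphs} are proved in Section \ref{proofs}. Section \ref{notes} contains some consequences, and Section \ref{complex} treats complex matrices. All logarithms are to base $2$.

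\section{Repeated Squaring with Few Matrix Equations}\label{systems}

Throughout, $I$ and $J$ are the identity and all-ones matrices of order $N$, and $E_{ij}$ is a matrix unit. The entrywise product is written $\circ$, and $\|X\|$ is the Frobenius norm. A scalar $\lambda$ is identified with $\lambda I$. In this section all matrices are real.

\begin{mydef}[Matrix system]
A \emph{matrix system} of order $N$ has finitely many \emph{symbols}, each standing for an $N\times N$ matrix. Three of them are the constants $0,I,J$, and the others are \emph{unknowns}. There are two kinds of conditions:
\begin{itemize}
\item equations $W+XY=Z$, where $W,X,Y,Z$ are symbols, not necessarily distinct;
\item for each unknown, a set of positions, possibly empty, at which it must vanish.
\end{itemize}
The \emph{size} of the system is the number of symbols plus the number of equations.
\end{mydef}

The vanishing conditions do not count toward the size, since they will cost no vertices.

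Call a map from tuples of matrices to matrices \emph{cheap} if it is computed by a system of size bounded by an absolute constant, in the following sense. The system has designated input and output unknowns. For each input in the domain of the map it has exactly one solution, the output of this solution is the value of the map, and the solution is rational if the input is rational. A composition of a bounded number of cheap maps is cheap.

\subsection{Some cheap maps}

\begin{lemma}\label{basic}
Sums, differences, products and inverses of invertible matrices are cheap. For every fixed matrix $P$ with entries in $\{0,1,-1\}$, so are the map $X\mapsto P\circ X$, the constant $P$, and the scalar $\sum_{u,v}P_{uv}X_{uv}$. In particular, any one entry of $X$, the trace of $X$, and the scalar $N$ are cheap.
\end{lemma}

\begin{proof}
With output $Z$, the first four maps are given by $X+IY=Z$, by $Z+IY=X$, by $0+XY=Z$ and by $0+XZ=I$. For a $0/1$ matrix $P$, use $Z+IZ'=X$, where $Z$ must vanish at the zeros of $P$ and $Z'$ at the ones. This forces $Z=P\circ X$. A general $P$ is a difference of two $0/1$ matrices. Finally, $P=P\circ J$, and the stated scalar is $I\circ\bigl(J(P\circ X)J\bigr)$.
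\end{proof}

For the next three lemmas let $N=q^2$, where $q\ge2$ is a power of $2$. Index rows and columns by $\Omega=\{0,\dots,q-1\}^2$. The entry of $X$ in row $(a,b)$ and column $(c,d)$ is written $X(a,b;c,d)$.

\begin{lemma}[Permuting the four indices]\label{permute}
For every permutation of the four indices, the corresponding rearrangement of the entries of $X$ is cheap. In particular, $X^T$ and $\|X\|^2$ are cheap.
\end{lemma}

The proof uses two identities familiar from quantum circuits \cite{nc}: the Hadamard transform turns a controlled sign change into a controlled bit flip, and three controlled flips make a swap.

\begin{proof}
Use binary digits to identify $\Omega$ with $\mathbb F_2^{\log N}$. Write $\oplus$ for digitwise addition modulo $2$ and $\langle\cdot,\cdot\rangle$ for the standard bilinear form. The matrix $H_{uv}=(-1)^{\langle u,v\rangle}$ satisfies $H^2=NI$. Fix any $f:\Omega\to\Omega$ and put $Y_{u,v}=X_{u,v\oplus f(u)}$. Then
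\[ (YH)_{u,w}=\sum_vX_{u,v\oplus f(u)}(-1)^{\langle v,w\rangle}=(-1)^{\langle f(u),w\rangle}(XH)_{u,w}. \]
Thus $Y=(P\circ(XH))H^{-1}$ for a fixed $\pm1$ matrix $P$, and $X\mapsto Y$ is cheap. The same computation with $H$ on the left shows that $X\mapsto(X_{u\oplus f(v),v})_{u,v}$ is cheap. Hence the following matrices are cheap functions of $X$:
\begin{align*}
X_1(a,b;c,d)&=X(a,b;c\oplus b,d),\\
X_2(a,b;c,d)&=X_1(a,b\oplus c;c,d)=X(a,b\oplus c;b,d),\\
X_3(a,b;c,d)&=X_2(a,b;c\oplus b,d)=X(a,c;b,d).
\end{align*}
So we can exchange the two middle indices. Exchanging the first two, or the last two, is multiplication by a permutation matrix. These three exchanges generate all $24$ permutations. Transposition is one of them, and $\|X\|^2$ is the trace of $XX^T$.
\end{proof}

From now on we regard $\Omega$ as a subset of $\mathbb Z^2$, with ordinary addition, dot product and Euclidean length.

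\begin{lemma}[Weighted products]\label{weighted}
Fix signs $\sigma_1,\sigma_2,\sigma_3\in\{1,-1\}$. The map that takes matrices $X,Y$ and a scalar $\theta\ne0$ to the matrix with entries
\[ \sum_{v\in\Omega}\theta^{|\sigma_1u+\sigma_2v+\sigma_3w|^2}X_{uv}Y_{vw}\qquad(u,w\in\Omega) \]
is cheap.
\end{lemma}

\begin{proof}
We first show that $\theta\mapsto\diag(\theta^{e(u)})$ is cheap for every fixed $e:\Omega\to\{0,\dots,N-1\}$. For this step, number the elements of $\Omega$ from $0$ to $N-1$. Let $U=\sum_{k=0}^{N-2}E_{k+1,k}$. Since $U$ is nilpotent, $I-\theta U$ is invertible, and the $(k,0)$ entry of its inverse is $\theta^k$. Let $P$ be the $0/1$ matrix with $P_{uk}=1$ exactly when $k=e(u)$. Then
\[ I\circ\bigl(P(I-\theta U)^{-1}E_{00}J\bigr)=\diag(\theta^{e(u)}). \]

Take $e(a,b)=ab$ or $e(a,b)=a^2$; both are less than $N$. Multiply $X$ on the left by the resulting diagonal matrix or its inverse, applying Lemma \ref{permute} before and after. This shows that multiplying every entry $X(a,b;c,d)$ by $\theta^{\pm xy}$ is cheap, where $x$ and $y$ are any two of the four indices, possibly the same one. Now
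\[ |\sigma_1u+\sigma_2v+\sigma_3w|^2=(|u|^2+2\sigma_1\sigma_2\,u\cdot v)+(|v|^2+2\sigma_2\sigma_3\,v\cdot w)+(|w|^2+2\sigma_1\sigma_3\,u\cdot w), \]
and each bracket is a sum of six terms $\pm xy$. Multiply $X_{uv}$ by $\theta$ to the power of the first bracket, and $Y_{vw}$ by $\theta$ to the power of the second. Take the matrix product, and multiply its $(u,w)$ entry by $\theta$ to the power of the third.
\end{proof}

\subsection{Squaring many entries at once}

Let $Q=\{0,\dots,q/2-1\}^2$. Then $|Q|=N/4$, and $i+j\in\Omega$ whenever $i,j\in Q$. The error in the next lemma does not depend on the size of $X$, which is essential because the entries of $X$ will be enormous.

\begin{lemma}[Approximate entrywise square]\label{square}
There is a cheap map $\Sq$, defined on all real matrices of order $N$, such that $\Sq(X)$ vanishes outside $Q\times Q$ and
\[ |\Sq(X)_{ij}-X_{ij}^2|\le 1/N\qquad(i,j\in Q). \]
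\end{lemma}

\begin{proof}
The scalar $\theta=(1+N^4\|X\|^2)^{-1}$ is a cheap function of $X$ and lies in $(0,1]$. Put $\omega(i,j,k)=|i+j-k|^2$. By Lemma \ref{weighted}, the following three matrices are cheap functions of $X$, where all sums run over $\Omega$:
\[ X'_{ik}=\sum_{j'}\theta^{\omega(i,j',k)}X_{ij'}J_{j'k},\qquad
X''_{kj}=\sum_{i'}\theta^{\omega(i',j,k)}J_{ki'}X_{i'j}, \]
\[ Z_{ij}=\sum_k\theta^{\omega(i,j,k)}X'_{ik}X''_{kj}
=\sum_{i',j',k}\theta^{\omega(i,j,k)+\omega(i,j',k)+\omega(i',j,k)}X_{ij'}X_{i'j}. \]
Let $i,j\in Q$. The exponent in the last sum is a nonnegative integer, and it is zero exactly when $k=i+j$, $j'=j$ and $i'=i$. That term is $X_{ij}^2$. There are fewer than $N^3$ other terms, and each has absolute value at most $\theta\|X\|^2\le N^{-4}$. Let $\Sq(X)$ be $Z$ with its entries outside $Q\times Q$ replaced by zero.
\end{proof}

\subsection{A long chain of squares}

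\begin{lemma}\label{stage}
Let $N\ge1$ be a power of $4$, and let $m=\max\{1,N^2/16\}$. There is a matrix system of order $N$, of size bounded by an absolute constant, with unknowns $\alpha$ and $\beta$ such that:
\begin{enumerate}
\item every rational scalar value of $\alpha$ extends to a rational solution;
\item in every real solution in which $\alpha$ is a scalar with $\alpha\ge3$, the unknown $\beta$ is a scalar with $\beta-3\ge(\alpha-3)^{2^m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $N=1$ take $\beta=\alpha^2$. Now let $N\ge4$. Number the elements of $Q$ as $1,\dots,h$, so that $m=h^2$. For a matrix $Z$ supported on $Q\times Q$, let $Z[1],\dots,Z[m]$ be its entries there, read row by row. With $V=\sum_{j=1}^{h-1}E_{j,j+1}$, define the cheap map
\[ T(Z)=ZV+V^TZE_{h1}. \]
The first term moves each entry outside column $h$ one place to the right. The second moves the last entry of each row, other than row $h$, to the start of the next row. So $T(Z)$ is supported on $Q\times Q$, with $T(Z)[1]=0$ and $T(Z)[t+1]=Z[t]$ for $t<m$.

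Take an unknown $X$ that must vanish outside $Q\times Q$, and an unrestricted unknown $Y$. By the preceding lemmas, a system of bounded size imposes
\[ R=X-\alpha E_{11}-T(\Sq(X)),\qquad \|R\|^2+\|Y\|^2=1,\qquad \beta=X[m]^2. \]

For (1), set $X[t]=\alpha^{2^{t-1}}$. Then $R$ is rational and supported on $Q\times Q$. We have $R[1]=0$, and $|R[t]|\le1/N$ for all $t$ by Lemma \ref{square}. Thus $\|R\|^2\le1/16$. By Lagrange's theorem, the positive rational $1-\|R\|^2$ is a sum of four rational squares, which gives a rational $Y$.

For (2), write $x_t=X[t]$. Since $R$ and $Y$ are real, all entries of $R$ lie in $[-1,1]$. Therefore $x_1\ge\alpha-1$, and $x_{t+1}\ge x_t^2-2$ by Lemma \ref{square}. If $x_t\ge2$, then
\[ x_{t+1}-2\ge x_t^2-4\ge(x_t-2)^2. \]
By induction, $x_t-2\ge(\alpha-3)^{2^{t-1}}\ge0$ for all $t$. Hence $\beta-3\ge x_m^2-4\ge(\alpha-3)^{2^m}$.
\end{proof}

\begin{prop}\label{chain}
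There is an absolute constant $C_0\ge1$ with the following property. For every power $N\ge1$ of $4$ and every integer $g\ge1$, there is a matrix system of order $N$ and size at most $C_0g$ that has a rational solution, and has an unknown $\Lambda$ such that every real solution satisfies
\[ \Lambda=(1+\delta)I\quad\text{for some }\delta\text{ with }0<\delta\le2^{-2^{gN^2/16}}. \]
\end{prop}

\begin{proof}
Take $g$ copies of the system of Lemma \ref{stage}. Set $\alpha_1=5$, $\alpha_{k+1}=\beta_k$ and $\Lambda=I+\beta_g^{-1}$. By part (2), every real solution has $\beta_k-3\ge2^{2^{km}}$ for each $k$. Part (1), applied to each copy in turn, gives a rational solution.
\end{proof}

\section{From Matrix Systems to Graphs}\label{tographs}

The following is a block version of von Staudt's construction (compare \cite{kpy}). Since a graph records each entry of a block separately, it also enforces the vanishing conditions.

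\begin{prop}\label{reduction}
Let $F$ be $\R$ or $\C$. Suppose a matrix system of order $N$ and size $s$ has a rational solution, and has an unknown $\Lambda$ such that every solution over $F$ satisfies $\Lambda=(1+\delta)I$ for some $\delta$ with $0<|\delta|\le\eta$. Then for every $n\ge20sN$ there is a connected graph $G$ on $n$ vertices such that:
\begin{enumerate}
\item $\mathcal S(G)$ contains a positive semidefinite integer matrix of rank $3N$;
\item $G$ has zero forcing sets $S_1,S_2$ of size $n-3N$ and propagation time $1$;
\item every matrix $\A$ over $F$ of rank $3N$ with the off-diagonal pattern of $G$ satisfies
\[ \amp(\A,S_1)\amp(\A,S_2)\ge1/\eta\qquad\text{and}\qquad\kappa'(\A)\ge\eta^{-1/2}/n. \]
\end{enumerate}
By (1) and (2), $M_F(G)=Z(G)=n-3N$.
\end{prop}

\begin{proof}
\textbf{Step 1: removing the constant $J$.} Declare $J$ to be an unknown. Add an unknown $U$ that vanishes outside the first column, an unknown $V$ that vanishes outside the first row, and an unknown $O$ that vanishes on the diagonal. Add the equations $0+UV=J$ and $O+II=J$. The given rational solution extends to the new system by filling the permitted entries of $U,V,O$ with ones.

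In any solution of the new system, $J_{ij}=u_iv_j$ with $u_iv_i=1$. With $D=\diag(u_i)$, the matrix $D^{-1}JD$ is all ones. Conjugation by $D$ preserves $0$, $I$, the equations and the vanishing conditions, so it produces a solution of the old system. It also fixes scalar matrices. Hence the hypothesis on $\Lambda$ holds for the new system, which has size $s+5$ and only the constants $0$ and $I$. We work with this system from now on.

\medskip\noindent\textbf{Step 2: the graph.} A \emph{point} is a column of three $N\times N$ blocks, written with semicolons. A \emph{line} is a row of three such blocks. Let $e_1,e_2,e_3$ be the block columns of the identity matrix of order $3N$, and let $f_1,f_2,f_3$ be its block rows. Put
\[ p(Y,Z)=(I;Y;Z),\quad d(X)=(0;I;X),\quad \ell(W,X)=(W,X,-I),\quad v(Y)=(Y,-I,0), \]
so that $\ell(W,X)\,p(Y,Z)=W+XY-Z$. We use the following labels, each taken once even if it is listed several times:
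\begin{itemize}
\item $e_1,e_2,e_3$ and $f_1,f_2,f_3$;
\item $p(0,X)$, $p(X,X)$, $p(I,X)$, $d(X)$, $\ell(X,0)$, $\ell(0,X)$ and $v(X)$, for every symbol $X$;
\item $p(Y,Z)$ and $\ell(W,X)$, for every equation $W+XY=Z$.
\end{itemize}
As $s\ge4$, there are at most $6+7(s+5)\le20s$ labels. Substitute a fixed rational solution. Stack the lines to form a matrix $\bL_0$, and place the points side by side to form $\bP_0$. Append unlabeled copies of a column of $\bP_0$ until the rows of $\bL_0$ and the columns of $\bP_0$ number $n$ in total. None of these rows and columns is zero.

They are the vertices of $G$. The row vertices form a clique, and so do the column vertices. A row is adjacent to a column when the corresponding entry of $\B_0=\bL_0\bP_0$ is nonzero. Since $\B_0\ne\vzero$, the graph is connected.

\medskip\noindent\textbf{Step 3: proof of (1).} For a positive definite $\Gamma$ of order $3N$, the matrix
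\[ \begin{bmatrix}\bL_0\Gamma\bL_0^T&\B_0\\ \B_0^T&\bP_0^T\Gamma^{-1}\bP_0\end{bmatrix}
=\begin{bmatrix}\bL_0\Gamma\\ \bP_0^T\end{bmatrix}\Gamma^{-1}\begin{bmatrix}\Gamma\bL_0^T&\bP_0\end{bmatrix} \]
is positive semidefinite of rank $3N$. For nonzero real vectors $y,z$, the linear form $\Gamma\mapsto y^T\Gamma z$ on symmetric matrices is nonzero, as one sees at $yz^T+zy^T$. So it does not vanish identically on the open cone of positive definite matrices. Inversion is a bijection of this cone, so the same holds for $y^T\Gamma^{-1}z$. Every entry of the two diagonal blocks is therefore a nonzero rational function of $\Gamma$. Choose a rational $\Gamma$ in the cone at which none of them vanishes, and clear denominators.

\medskip\noindent\textbf{Step 4: proof of (2).} Let $S_1$ consist of all vertices except the columns of $e_1,e_2,e_3$. Let $S_2$ consist of all vertices except the columns of $p(0,I),p(0,\Lambda),e_2$. Let $\Lambda=(1+\delta_0)I$ in the fixed solution. The submatrix of $\B_0$ on $f_1,f_2,f_3$ and $e_1,e_2,e_3$ is the identity. The submatrix on $\ell(\Lambda,0),\ell(I,0),f_2$ and $p(0,I),p(0,\Lambda),e_2$ is $\diag(\delta_0I,-\delta_0I,I)$. In each case the $3N$ rows are blue and have one white neighbor each, and they force all the white vertices in one round.

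\medskip\noindent\textbf{Step 5: a matrix of rank $3N$ yields a solution.} Let $\A$ be as in (3), and let $\B$ be its submatrix with rows at the row vertices and columns at the column vertices. Then $\B$ has the zero pattern of $\B_0$. Write $f$ for the rows of $f_1,f_2,f_3$ and $e$ for the columns of $e_1,e_2,e_3$. The submatrix $\B_{f,e}$ is diagonal and invertible. Thus $\rank\B=3N$ and
\[ \B=\bL\bP,\qquad\text{where}\quad\bL=\B_{:,e}\B_{f,e}^{-1},\quad\bP=\B_{f,:}. \]
Since $(\B_0)_{:,e}=\bL_0$ and $(\B_0)_{f,:}=\bP_0$, the matrices $\bL$ and $\bP$ have the zero patterns of $\bL_0$ and $\bP_0$.

For invertible diagonal matrices $D_1,D_2,D_3$, put $\bP'=D_1\bP D_2$ and $\bL'=D_3\bL D_1^{-1}$. Then $\bL'$, $\bP'$ and $\bL'\bP'$ have the zero patterns of $\bL_0$, $\bP_0$ and $\B_0$. The three blocks of $\bP$ at the label $p(I,I)$ are invertible and diagonal, so we can choose $D_1$ to turn them into $(I;I;I)$. Next choose $D_2$ so that the first block of every $p$, the second block of every $d$ and the nonzero block of every $e_i$ equal $I$. This leaves $p(I,I)$ unchanged. Finally, choose $D_3$ so that the third block of every $\ell$ and the second block of every $v$ equal $-I$.

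In the rest of this step, labels refer to blocks of $\bL'$ and $\bP'$. For each symbol $X$, let $\tilde X$ be the third block of $p(0,X)$. It has the zero pattern that $X$ has in the fixed solution. So $\tilde0=0$, and $\tilde X$ satisfies the vanishing conditions for $X$. Each product below is zero in $\B_0$, and hence is zero now. We draw the conclusions in order.
\begin{enumerate}
\item[(a)] From $\ell(W,X)\,p(0,W)=0$, the first block of every $\ell(W,X)$ is $\tilde W$. In particular, $\ell(Z,0)=(\tilde Z,0,-I)$.
\item[(b)] From $\ell(Z,0)\,p(Y,Z)=0$, the third block of every $p(Y,Z)$ is $\tilde Z$. Taking $p(I,I)$ gives $\tilde I=I$.
\item[(c)] From $\ell(0,I)\,p(I,I)=0$ we get $\ell(0,I)=(0,I,-I)$. From $\ell(0,I)\,p(Y,Y)=0$ we then get $p(Y,Y)=(I;\tilde Y;\tilde Y)$.
\item[(d)] From $v(Y)\,p(Y,Y)=0$ we get $v(Y)=(\tilde Y,-I,0)$. From $v(Y)\,p(Y,Z)=0$, every $p(Y,Z)$ equals $(I;\tilde Y;\tilde Z)$.
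\item[(e)] From $\ell(0,X)\,p(I,X)=0$ we get $\ell(0,X)=(0,\tilde X,-I)$. From $\ell(0,X)\,d(X)=0$ we get $d(X)=(0;I;\tilde X)$. From $\ell(W,X)\,d(X)=0$, every $\ell(W,X)$ equals $(\tilde W,\tilde X,-I)$.
\end{enumerate}
For an equation $W+XY=Z$ of the system we also have $\ell(W,X)\,p(Y,Z)=0$, which now reads $\tilde W+\tilde X\tilde Y=\tilde Z$. So the matrices $\tilde X$ form a solution over $F$. Consequently $\tilde\Lambda=(1+\delta)I$ with $0<|\delta|\le\eta$.

\medskip\noindent\textbf{Step 6: proof of (3).} Let the vertices $a_1,a_2,a_3,a_4$ be the first columns of $e_1$, $e_3$, $p(0,I)$ and $p(0,\Lambda)$, respectively. Let $c_k$ be the column of $\bP'$ at $a_k$, and let $t_k\ne0$ be the entry of $D_2$ there. By Step 5,
\[ c_1+c_2-c_3=0\qquad\text{and}\qquad\delta c_2+c_3-c_4=0. \]
Hence $\bP$, and so $\B$, annihilates the two vectors supported on $a_1,\dots,a_4$ with values
\[ \vx=(t_1,\ t_2,\ -t_3,\ 0)\qquad\text{and}\qquad\mathbf y=(0,\ \delta t_2,\ t_3,\ -t_4). \]
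Since $\rank\B=\rank\A$, the rows of $\A$ at the row vertices span the row space of $\A$. So $\vx$ and $\mathbf y$, extended by zeros, are null vectors of $\A$. Of the four vertices, $S_1$ contains exactly $a_3,a_4$, and $S_2$ contains exactly $a_1,a_2$. Therefore
\[ \amp(\A,S_1)\amp(\A,S_2)\ge\frac{|t_2|}{|t_3|}\cdot\frac{|t_3|}{|\delta t_2|}\ge\frac1\eta. \]
Finally, suppose a vertex $u$ forces $w$ in the first round from $S_i$. Row $u$ of $\A$ expresses the entry at $w$ of any null vector through fewer than $n$ of its entries on $S_i$, with coefficients of absolute value at most $\kappa'(\A)$. Thus $\amp(\A,S_i)\le n\kappa'(\A)$, as in Theorem \ref{klthm}, and so $\kappa'(\A)\ge\eta^{-1/2}/n$.
\end{proof}

\section{Proof of the Main Result}\label{proofs}

\begin{proof}[Proof of Theorem \ref{graphs}]
Put $C_1=20C_0$ and assume $n\ge C_1$. Let $N\ge1$ be the largest power of $4$ that is at most $\min\{r/3,\,n/C_1\}$, and let $g=\lfloor n/(C_1N)\rfloor\ge1$. Since $r\le n$, we have $N\ge r/(4C_1)$. Also $g\ge n/(2C_1N)$. Hence
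\[ \mu:=\frac{gN^2}{16}\ge\frac{nN}{32C_1}\ge\frac{rn}{128C_1^2}. \]
The system of Proposition \ref{chain} has size $s\le C_0g$, so $20sN\le n$. Apply Proposition \ref{reduction} with $F=\R$ and $\eta=2^{-2^\mu}$. The resulting graph has $\mr(G)=3N\le r$ and properties (1) and (2). Both quantities in (3) are at least $2^{2^{\mu-1}}/n$. With $c=1/(256C_1^2)$, this is at least $2^{2^{crn}}$ for all $r\ge3$ once $n$ exceeds an absolute constant.
\end{proof}

For the upper bound we use the following special case of \cite[Theorem 4 and Remark 1]{br}.

\begin{theorem}[Basu and Roy \cite{br}]\label{ball}
There is an absolute constant $C_2$ with the following property. Consider conditions $\varphi=0$ and $\varphi\ge0$ on $k$ real variables, where each $\varphi$ is a polynomial of degree at most $5$ with integer coefficients of absolute value at most $10$. If the conditions have a common solution, then they have one of Euclidean norm at most $2^{2^{C_2k}}$.
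\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Theorem \ref{graphs}. For the upper bound, let $\A\in\mathcal S(G)$ have rank $\rho=\mr(G)\le r$. We may assume $\rho\ge1$. Write $\A=U_0^TDU_0$, where $U_0$ is a real $\rho\times n$ matrix and $D$ is diagonal with entries $\pm1$. For a variable $\rho\times n$ matrix $U$, put $a_{ij}=(U^TDU)_{ij}$. With one more variable $y$, impose for all $i,j$
\[ a_{ij}=0\ \text{ if }\A_{ij}=0,\qquad\qquad y\,a_{ij}^2-1\ge0\ \text{ if }\A_{ij}\ne0. \]
These conditions hold for $U=U_0$ and large $y$. They involve $\rho n+1$ variables, have degree at most $5$, and have integer coefficients of absolute value at most $2$. By Theorem \ref{ball} they have a solution of norm at most $R=2^{2^{C_2(rn+1)}}$. For this solution, $U^TDU$ lies in $\mathcal S(G)$ and has rank at most $\rho$. Its nonzero entries have absolute values between $R^{-1/2}$ and $R^2$. Thus $\kappa^*(G)\le R^3\le2^{2^{Crn}}$ for a suitable absolute constant $C$.
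\end{proof}

\section{Notes on Theorem \ref{graphs}}\label{notes}

\subsection{The amplification bound is sharp, and needs two sets}

By the proof of Theorem \ref{main}, a graph with $\mr(G)\le r$ has a matrix $\A$ of maximum nullity with $\kappa'(\A)\le2^{2^{Crn}}$. Theorem \ref{klthm} then gives
\[ \amp(\A,S)\le(n\kappa'(\A))^n=2^{2^{O(rn)}} \]
for all zero forcing sets $S$ simultaneously. So the second exponent in the amplification bound of Theorem \ref{graphs} is also best possible up to a constant factor.

The two sets cannot be replaced by one. Given $\A$ and $S$, let $D$ be diagonal with entries $1$ on $S$ and $\amp(\A,S)$ elsewhere. The matrix $D\A D$ has the same graph and nullity as $\A$. Its null vectors are $D^{-1}\vx$ with $\A\vx=\vzero$, so $\amp(D\A D,S)=1$.

\subsection{Exhibiting a matrix can take $2^{\Omega(n^2)}$ bits}

A common way to prove $M(G)=Z(G)$ is to exhibit a zero forcing set together with a matrix of matching nullity. For the graphs of Theorem \ref{graphs} with $r=n$, an integer matrix of this kind exists. However, a rational matrix whose numerators and denominators are at most $H$ in absolute value has spread at most $H^2$. So every rational matrix of maximum nullity has an entry that takes $2^{\Omega(n^2)}$ bits to write as a fraction, although the graph is described by fewer than $n^2$ bits.

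\section{Beyond the Real Field}\label{complex}

Lemmas \ref{square} and \ref{stage} use sums of squares to bound entries, which fails over $\C$. At a small cost we can square exactly instead.

\begin{theorem}\label{complexthm}
There is an absolute constant $C$ such that for all sufficiently large $n$,
\[ n^2\,2^{-C\sqrt{\log n}}\ \le\ \log\log\max_G\kappa^*_\C(G)\ \le\ Cn^2, \]
where the maximum is over all graphs on $n$ vertices.
\end{theorem}

We need two classical facts. Behrend \cite{behrend} showed that $\{1,\dots,t\}$ contains a set $B$ of size $t\,2^{-O(\sqrt{\log t})}$ in which $b'+b''=2b$ holds only for $b'=b''=b$. Bene\v s \cite{benes} showed that every permutation of $\{0,1\}^k$ is a product of $2k-1$ \emph{layers}. A layer exchanges some pairs of points that differ only in one coordinate, the same coordinate for all pairs, and fixes the other points. Our use of $B$ to isolate scalar products inside a matrix product is the construction of Ruzsa and Szemer\'edi \cite{rs}.

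\begin{proof}
For the upper bound, write a complex symmetric matrix of rank $\rho$ as $U^TU$ with $U$ of size $\rho\times n$. Repeat the proof of Theorem \ref{main} with the real and imaginary parts of $U$ as variables. The conditions become $\operatorname{Re}a_{ij}=\operatorname{Im}a_{ij}=0$ and $y|a_{ij}|^2-1\ge0$, and Theorem \ref{ball} still applies.

For the lower bound, let $N$ be a large power of $2$. The systems of Lemma \ref{basic} work over $\C$ without change. Identify the $N^2$ positions of a matrix with $\{0,1\}^{2\log N}$, half of the bits giving the row and half the column. A layer acts on matrices as
\[ X\mapsto(J-P)\circ X+P\circ(\Pi X)\qquad\text{or}\qquad X\mapsto(J-P)\circ X+P\circ(X\Pi), \]
where the $0/1$ matrix $P$ marks the moved positions and the permutation matrix $\Pi$ flips the relevant bit. So any fixed rearrangement of the entries is computed by a system of size $O(\log N)$.

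Now number the rows and columns $1,\dots,N$, and take Behrend's set $B\subseteq\{1,\dots,\lfloor N/3\rfloor\}$. List the triples $(i,\,i+b,\,i+2b)$ with $1\le i\le N/3$ and $b\in B$ as $(i_t,k_t,j_t)$ for $t=1,\dots,m$. Here $m=N^22^{-O(\sqrt{\log N})}$, and any two coordinates determine the triple. Let $X$ be an unknown that vanishes outside the positions $(i_t,k_t)$, and let $x_t$ be its entry at $(i_t,k_t)$. Rearrange $X$ into a matrix $Y$ with $x_t$ at $(k_t,j_t)$ and zeros elsewhere. A nonzero term $X_{i_tk}Y_{kj_t}$ requires $k-i_t\in B$ and $j_t-k\in B$, which forces $k=k_t$. Hence
\[ (XY)_{i_tj_t}=x_t^2. \]
Keep only these entries of $XY$ with $t<m$, and move each from $(i_t,j_t)$ to $(i_{t+1},k_{t+1})$. Call the result $X'$, and impose
\[ X=2E_{i_1k_1}+X',\qquad \Lambda=(1+x_m^{-2})I. \]
This system has size $s=O(\log N)$. Its only complex solution has $x_t=2^{2^{t-1}}$, and that solution is rational. So Proposition \ref{reduction} applies with $F=\C$ and $\eta=2^{-2^m}$. We can choose $N=\Theta(n/\log n)$ with $20sN\le n$. The resulting graph has $\kappa^*_\C(G)\ge2^{2^{m-1}}/n$ with $m=n^22^{-O(\sqrt{\log n})}$.
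\end{proof}

\section{Discussion}

Theorem \ref{complexthm} leaves a factor $2^{O(\sqrt{\log n})}$ undetermined in the second exponent. Over $\R$ we avoided this loss by squaring approximately. Is the complex answer also $2^{2^{\Theta(n^2)}}$?

Theorem \ref{graphs} shows that a spread below $2^{2^{cn^2}}$ can cost at least one dimension of the null space. Taking $k$ disjoint copies of such a graph, with $n$ vertices in total and $n/k\ge n_0$, a spread below $2^{2^{c(n/k)^2}}$ costs at least $k$ dimensions. We do not know the true trade-off. In particular, can a spread of $2^{2^{\Omega(n^2)}}$ be needed even to come within a small constant fraction of the maximum nullity?

Finally, the graphs constructed here have $Z(G)$ proportional to $n$, while the sensor interpretation of \cite{kl} is most attractive when $Z(G)$ is small. How fast can $\kappa^*(G)$ grow with $n$ among graphs of bounded zero forcing number?

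\end{document}
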